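# Worst-case Optimal Sampling Bounds for Approximate Linear Programs with Lipschitz Random Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate linear programs (ALPs) for discounted-cost Markov decision processes can be built from randomly sampled basis functions. Pakiman, Nadarajah, Soheili, and Lin showed that the sampling error of this feature-based ALP (FALP) is of order $N^{-1/2}$ with $N$ bases. They assume a compact state space in $\mathbb R^d$, bounded Lipschitz ridge bases, a sampling density with a finite second moment, and a weighting function that is bounded relative to this density. Under the same assumptions, and for the same program, we prove the rate $N^{-1/2-1/(d+2)}$. The bound has no logarithmic factor in $N$ and its leading constant is absolute. We show that this rate is optimal in the worst case over these assumptions. We also determine the worst-case exponent when the density has a moment of any order $k>0$ and the weighting function has a finite $L_p$ norm with $p>2$. Finally, for $d\ge3$ and weighting functions bounded as above, a reweighting of the density yields the rate $N^{-1/2-1/d}$ under a first moment. In the worst case, no $N$ bases chosen without knowledge of the decision process achieve a better rate.

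## 1 Introduction

Approximate linear programming [7] computes a value function approximation (VFA) for a Markov decision process (MDP) by optimizing the weights of given basis functions. Choosing these functions usually takes domain knowledge. Pakiman et al. [15] replace this choice by independent sampling and call the resulting model FALP. Their main result (Theorem 1 in [15]) states that order $(B/\varepsilon)^2$ samples give a VFA error of at most $4\varepsilon/(1-\gamma)$. Here $\gamma$ is the discount factor and $B$ is the norm of a weighting function that approximately represents the value function. The journal version [16] measures the weighting function in an $L_2$ norm and has the same Monte Carlo rate, as does recent work that builds on it [20].

The proof in [15] assigns Monte Carlo weights to the sampled bases, whereas FALP optimizes these weights. We determine what this optimization is worth. Under the assumptions of [15], order $(B/\varepsilon)^{2-4/(d+4)}$ samples suffice in dimension $d$, and this exponent cannot be lowered in the worst case. It equals $6/5$ for $d=1$ and $10/7$ for $d=3$.

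**Novelty and Contributions.** Our main results are an upper bound for the unmodified FALP (Theorem 1), its extension to other moments and norms (Theorem 2), worst-case lower bounds (Theorem 3), and a sampling rule that attains a better rate for $d\ge3$ (Theorem 4). The upper bounds hold on a single event for all MDPs on the given state space.

For general random bases, the closest uniform approximation results are those of Rahimi and Recht [18] and of Chen, Long, and Wu [6]. The latter hold simultaneously for all targets and reach $N^{-1/2}$, up to logarithms, for square-integrable weights. Faster rates are known under additional structure:

- Stratified sampling gives them when the bases may depend on the target [10, 12].
- Leverage-score sampling gives them under spectral decay of the associated kernel [1, 14].
- They hold for particular activations and densities, such as Fourier [14] and sigmoidal [8] bases with smooth targets. These rates can be much faster than our worst-case rate.
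- Hayakawa [9] shows that reweighting an independent sample can beat Monte Carlo for the mean of a bounded random vector and in kernel quadrature.

Our bounds use independent samples from the given density and an activation that is merely Lipschitz. They need neither a lower bound on the density nor spectral information. To our knowledge, the exponent $1/2+1/(d+2)$ and its optimality are new, also as statements about random features.

Several ingredients of our proofs are borrowed. Restoring feasibility by shifting the intercept is due to [7]. The duality between approximation and estimation is developed in [1, 6]. Comparing true and empirical level sets over a convex hull is the idea behind margin bounds [2, 11, 19]. Covering convex hulls by Maurey's method [17] at several scales is classical; see [5]. Dimension-counting lower bounds, and sampling in proportion to frequency, appear in Barron [3]. We combine these ideas at every level of the dual function, with a norm and a truncation that depend on the level.

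**Organization of Paper.** §2 reviews the exact linear programs and states our assumption. §3 gives upper and lower bounds for FALP. §4 treats reweighted sampling, and §5 concludes. Appendix A contains all proofs.

## 2 Exact Linear Programs for MDPs

**Standard Exact Linear Program.** Let $\mathcal S\subset\mathbb R^d$ be a compact state space with $D:=\max_{s\in\mathcal S}|s|>0$, where $|\cdot|$ is the Euclidean norm. An MDP on $\mathcal S$ has action sets $\mathcal A_s$, costs $c(s,a)$, a transition law, and a discount factor $\gamma\in(0,1)$. As in [15], we consider only MDPs that have an optimal policy and a continuous value function $V^*$ solving the optimality equation. A continuous function $V$ is *feasible* if
$$V(s)-\gamma\,\mathbb E[V(s')\mid s,a]\le c(s,a),\qquad\forall s\in\mathcal S,\ a\in\mathcal A_s.\tag{1}$$
The function $V^*$ is feasible. Iterating (1) along an optimal policy shows that every feasible $V$ satisfies $V\le V^*$. Hence, for a state-relevance distribution $\nu$, maximizing $\mathbb E_\nu[V]$ over any set of feasible functions is the same as minimizing $\|V^*-V\|_{1,\nu}:=\mathbb E_\nu|V^*-V|$.

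**Feature-based Exact Linear Program.** Let $\varphi(\cdot;\theta)$, $\theta\in\Theta$, be basis functions and let $\rho$ be a sampling density on $\Theta$. The following assumption holds throughout.

**Assumption 1** *The function $\varphi$ is measurable in $\theta$ and $|\varphi|\le1$. There is a measurable $w:\Theta\to\mathbb R^d$ such that $|\varphi(s;\theta)-\varphi(s';\theta)|\le|w(\theta)\cdot(s-s')|$ for all $s,s',\theta$.*

We write $\Lambda(\theta):=D|w(\theta)|$. For a weighting function $\boldsymbol b$ that vanishes where $\rho$ does, define
$$\langle\boldsymbol b,\varphi(s)\rangle:=\int_\Theta\boldsymbol b(\theta)\varphi(s;\theta)\,\mathrm d\theta,\qquad\|\boldsymbol b\|_{p,\rho}:=\|\boldsymbol b/\rho\|_{L_p(\rho)}.$$

We call $(\varphi,\rho)$ a *standard pair* if it meets the requirements of [15]:

- $\varphi(s;\theta)=\bar\varphi(\omega_0+\omega\cdot s)$ with $\theta=(\omega_0,\omega)$, where $\bar\varphi$ is $L$-Lipschitz, $|\bar\varphi|\le1$, and $\bar\varphi(0)=0$.
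- The density $\rho$ is positive and bounded on $\Theta$ and has a finite second moment.
- The pair is universal: the functions $b_0+\langle\boldsymbol b,\varphi\rangle$ with $\|\boldsymbol b\|_{\infty,\rho}<\infty$ are dense in $C(\mathcal S)$.

A standard pair satisfies Assumption 1 with $w=L\omega$. It also satisfies $\mathbb E_\rho\Lambda^2\le\Omega_{\rm P}^2$, where $\Omega_{\rm P}:=4L(D+1)(\mathbb E_\rho|\theta|^2)^{1/2}$ is the constant used in [15].

The feature-based exact linear program (FELP) maximizes $\mathbb E_\nu[V]$ over feasible $V=b_0+\langle\boldsymbol b,\varphi\rangle$, subject to a cap on $\|\boldsymbol b\|_{\infty,\rho}$. For a standard pair and $\varepsilon>0$, Proposition 3 in [15] provides a cap under which an optimal solution $V^{\rm FE}=b_0^{\rm FE}+\langle\boldsymbol b^{\rm FE},\varphi\rangle$ satisfies
$$\|V^*-V^{\rm FE}\|_{1,\nu}\le2\varepsilon/(1-\gamma).\tag{2}$$

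## 3 Feature-based Approximate Linear Programs

Draw $\theta_1,\dots,\theta_N$ independently from $\rho$ and let $V(\boldsymbol\beta):=\beta_0+\sum_{i=1}^N\beta_i\varphi(\cdot;\theta_i)$. The program $\mathrm{FALP}_{(N)}$ maximizes $\mathbb E_\nu[V(\boldsymbol\beta)]$ subject to (1). Its error is
$$\mathrm{err}_N:=\inf\{\|V^*-V(\boldsymbol\beta)\|_{1,\nu}:V(\boldsymbol\beta)\text{ is feasible}\},$$
and every optimal solution attains this infimum. If $\nu$ is the initial state distribution, $\mathrm{err}_N$ is the gap between the optimal cost and the FALP lower bound.

We call the sample *$(p,\eta)$-accurate* if, for every $\boldsymbol b$ with $\|\boldsymbol b\|_{p,\rho}\le1$, there are weights with
$$\Big\|\langle\boldsymbol b,\varphi\rangle-\sum_{i=1}^N\beta_i\varphi(\cdot;\theta_i)\Big\|_\infty\le\eta,\qquad\|(\beta_1,\dots,\beta_N)\|_p\le24N^{1/p-1}.\tag{3}$$
This property does not involve the MDP. Proposition 1, which follows the argument of [7], turns it into an error bound.

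**Proposition 1** *Suppose the sample is $(p,\eta)$-accurate. For every MDP on $\mathcal S$, every $\nu$, and every $V=b_0+\langle\boldsymbol b,\varphi\rangle$ with $\|\boldsymbol b\|_{p,\rho}<\infty$,*
$$\mathrm{err}_N\le\frac{2\|V^*-V\|_\infty}{1-\gamma}+\frac{2\eta\|\boldsymbol b\|_{p,\rho}}{1-\gamma}.$$
*If $V$ is feasible, the first term can be replaced by $\|V^*-V\|_{1,\nu}$.*

**Sampling Bound.** Theorem 1 is our main result.

**Theorem 1** *There is an absolute constant $K$ with the following property. Suppose $\mathbb E_\rho\Lambda^2\le\Omega^2$ with $\Omega\ge1$. For all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the sample is $(\infty,\eta)$-accurate with*
$$\eta=K\left(\Omega^{\frac d{d+2}}\,N^{-\frac12-\frac1{d+2}}+\frac{\ln(2/\delta)}N\right).$$

**Corollary 1** *Consider a standard pair and a FELP solution satisfying (2). Let $B:=\|\boldsymbol b^{\rm FE}\|_{\infty,\rho}$ and $\Omega:=\max\{1,\Omega_{\rm P}\}$. There is an absolute constant $K'$ such that, if*
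$$N\ge K'\left(\Omega^{\frac{2d}{d+4}}\Big(\frac B\varepsilon\Big)^{2-\frac4{d+4}}+\frac B\varepsilon\ln\frac2\delta\right),\tag{4}$$
*then $\mathrm{err}_N\le4\varepsilon/(1-\gamma)$ with probability at least $1-\delta$.*

Theorem 1 in [15] reaches the same conclusion from
$$N\ge(B/\varepsilon)^2\Big((1+\gamma)\Omega_{\rm P}/2+\sqrt{2\ln(1/\delta)}\Big)^2.$$
Bound (4) has smaller exponents of both $B/\varepsilon$ and $\Omega$, and its confidence term is linear in $B/\varepsilon$. For $\varepsilon\le B$ and $\delta\le1/2$, it never exceeds an absolute multiple of the earlier bound, whatever the dimension. The gain does not rely on large coefficients. By (3), it survives the added constraints $|\beta_i|\le24B/N$ for $i\ge1$.

The exponent has a simple interpretation. A second moment allows a mass of about $R^{-2}$ on frequencies of size $R$, so about $N/R^2$ samples land there. These frequencies carry about $R^d$ independent modes. The sample can therefore resolve frequencies only up to $R\approx N^{1/(d+2)}$, which is the factor gained over Monte Carlo.

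**Other Moments and Norms.** Theorem 2 shows how the exponent responds to the tails of $\rho$ and of $\boldsymbol b/\rho$. It covers densities without a second moment.

**Theorem 2** *Let $k>0$ and $2<p\le\infty$, and suppose $\mathbb E_\rho\Lambda^k\le\Omega^k$ with $\Omega\ge1$. Define*
$$\alpha:=\frac12+\min\left\{\frac1d,\ \Big(\frac12-\frac1p\Big)\frac k{d+k}\right\}.$$
*There is a constant $K$, depending only on $(d,k,p,\Omega)$, such that for all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the sample is $(p,\eta)$-accurate with*
$$\eta=K\left(\ell_NN^{-\alpha}+\Big(\frac{\ln(2/\delta)}N\Big)^{1-1/p}\right).$$
*Here $\ell_N=(\ln2N)^{1-1/p}$ if $1/d+1/k+1/p=1/2$, and $\ell_N=1$ otherwise.*

**Lower Bounds.** The next result allows unrestricted FALP weights, and its value functions are represented exactly.

**Theorem 3** *Fix $d\ge1$, $k>0$, $2\le p\le\infty$, and $\mathcal S=[-\pi,\pi]^d$. There are constants $c_0>0$ and $\Omega_0\ge1$, depending only on $(d,k)$, with the following property. Let $\Omega\ge\Omega_0$, $N\ge\Omega^d$, and $\gamma\in(0,1)$. In each case below, there are a standard pair with $\mathbb E_\rho\Lambda^k\le\Omega^k$ and an MDP with $V^*=\langle\boldsymbol b,\varphi\rangle$ and $\|\boldsymbol b\|_{p,\rho}\le1$ such that, with the stated probability,*
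$$\mathrm{err}_N\ge c_0\gamma\eta/(1-\gamma)\quad\text{for every }\nu.$$

*(i) $\eta=N^{-1/2}(\Omega^d/N)^{(1/2-1/p)k/(d+k)}$, with probability at least $3/4$.*

*(ii) $\eta=(\ln(1/\delta)/N)^{1-1/p}$, with probability greater than $\delta$, for any given $\delta\in[e^{-N},1/2]$.*

*(iii) $\eta=N^{-1/2-1/d}$, with probability at least $3/4$. This case remains true if the sampled bases are replaced by $N$ continuous functions from any given, possibly randomized, rule that depends only on $(\varphi,\rho,N)$.*

Suppose $d$ is fixed and $\gamma\ge1/2$. Parts (i) and (ii) with $k=2$ and $p=\infty$ then match Theorem 1 and Proposition 1 in $N$, $\Omega$, $\delta$, and $\gamma$, over the stated ranges. Parts (i) and (iii) show that the exponent $\alpha$ in Theorem 2 is optimal. Part (i) with $p=2$ explains why that theorem requires $p>2$. The pairs in Theorem 3 depend on $N$, so these are worst-case statements. A particular fixed pair may converge faster.

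## 4 Size-biased Approximate Linear Programs

The obstruction in Theorem 3(i) is that rapidly varying bases are sampled too rarely. Assume $Z:=1+\mathbb E_\rho\Lambda<\infty$ and define
$$\tilde\rho(\theta):=(1+\Lambda(\theta))\rho(\theta)/Z.$$
*Size-biased FALP* is FALP with its parameters drawn independently from $\tilde\rho$. For a standard pair, $\tilde\rho$ is proportional to $(1+LD|\omega|)\rho$, so it uses neither costs nor transitions. We continue to measure weighting functions against the original density $\rho$.

**Theorem 4** *There is an absolute constant $K$ with the following property. Let $d\ge3$, $Z<\infty$, $N\ge1$, and $\delta\in(0,1)$. With probability at least $1-\delta$, size-biased FALP satisfies the conclusions of Proposition 1 with $p=\infty$ and*
$$\eta=KZ\left(N^{-\frac12-\frac1d}+\frac{\ln(2/\delta)}N\right).$$

For fixed $\delta$, order $(ZB/\varepsilon)^{2d/(d+2)}$ samples therefore suffice. By Theorem 3(iii), no bases designed without reference to the MDP have a better worst-case rate.

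## 5 Conclusions

Under the assumptions of [15], the worst-case sampling error of FALP is of order $N^{-1/2-1/(d+2)}$. For $d\ge3$, size-biased sampling improves it to $N^{-1/2-1/d}$, the best worst-case rate available to bases that ignore the MDP. These results concern VFA error. They do not bound the cost of the greedy policy or the error of the self-guided program in [15]. We have not optimized the constants, and we do not know whether the factor $\ell_N$ in Theorem 2 is needed.

## A Appendix

Below, $C$ is an absolute constant and $C_{k,q}$ depends only on $(k,q)$. Both may change from line to line. We write $\rho(f)$ for $\mathbb E_\rho f$, $\rho_N$ for the empirical measure of $\theta_1,\dots,\theta_N$, and $\operatorname{aco}$ for the absolutely convex hull.

For independent uniform signs $\sigma_i$, let $\operatorname{Rad}(X):=\mathbb E\sup_{x\in X}\sum_i\sigma_ix_i$. This quantity is additive under Minkowski sums and is unchanged by translations and by taking convex hulls. We use three known facts.

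**(F1) Contraction** ([13], Lemma 5). If $|x_i(t)-x_i(t')|\le|y_i(t)-y_i(t')|$ for all $i,t,t'$, then $\operatorname{Rad}(\{x(t)\}_t)\le\operatorname{Rad}(\{y(t)\}_t)$.

**(F2) Maurey's lemma** ([17], with the type 2 constant of $\ell_q$ bounded by $\sqrt q$). Let $q\ge2$, let $A$ consist of at most $m$ vectors of $\ell_q$ norm at most $a$, and let $j\ge1$ be an integer. Every point of $\operatorname{aco}A$ is within $\ell_q$ distance $2a\sqrt{q/j}$ of an average of $j$ elements of $A\cup(-A)\cup\{0\}$. The logarithm of the number of such averages is at most
$$\ln\tbinom{2m+j}{j}\le\min\Big\{j\ln\big(e(1+\tfrac{2m}j)\big),\ 2m\ln\big(e(1+\tfrac j{2m})\big)\Big\}.$$
Both expressions on the right increase in $j$ and in $m$.

**(F3) Convex distance inequality** ([21], Theorem 4.1.1; see also [4]). Let $A\subset\{\pm1\}^N$ be nonempty and let $t>0$. With probability at least $1-e^{-t^2/4}/\mathbb P(A)$, the vector $\sigma$ has the following property: for every $a\in\mathbb R_+^N$, some $\sigma'\in A$ satisfies $\sum_{i:\sigma_i\ne\sigma_i'}a_i\le t|a|$.

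### A.1 Reduction to a Norm Inequality

*Proof of Proposition 1.* Suppose $F$ is feasible and $\|F-V(\boldsymbol\beta)\|_\infty\le x$. Replacing $F$ by $V(\boldsymbol\beta)$ raises the left side of (1) by at most $(1+\gamma)x$. Hence $V(\boldsymbol\beta)-(1+\gamma)x/(1-\gamma)$ is feasible. This function lies between $F-2x/(1-\gamma)$ and $V^*$, so
$$\mathrm{err}_N\le\|V^*-F\|_{1,\nu}+2x/(1-\gamma).$$
By (3), some $V(\boldsymbol\beta)$ is uniformly within $\eta\|\boldsymbol b\|_{p,\rho}$ of $V$. Take $F=V^*$ for the first claim and $F=V$ for the second. ∎

Let $\mathcal G$ be the countable class of finite sums $g=\sum_j\lambda_j\varphi(s_j;\cdot)$, where the $\lambda_j$ are rational, $\sum_j|\lambda_j|\le1$, and the $s_j$ lie in a fixed countable dense subset of $\mathcal S$. Every $g\in\mathcal G$ satisfies $|g|\le1$. Define $r$ by $1/r+1/p=1$.

**Lemma 1** *The sample is $(p,\eta)$-accurate if*
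$$\|g\|_{L_r(\rho)}\le24\|g\|_{L_r(\rho_N)}+\eta,\qquad\forall g\in\mathcal G.\tag{5}$$

*Proof.* Let $\mu$ be a signed measure on $\mathcal S$ with total variation at most 1, and let $g_\mu:=\int\varphi(s;\cdot)\,\mathrm d\mu(s)$. Discretizing $\mu$ on finer and finer partitions shows that $g_\mu$ is a pointwise limit of members of $\mathcal G$. By bounded convergence, $g_\mu$ satisfies (5).

The sums $\sum_i\beta_i\varphi(\cdot;\theta_i)$ whose weights obey the bound in (3) form a compact convex subset of $C(\mathcal S)$. By the Hahn–Banach and Riesz theorems, the distance from $\langle\boldsymbol b,\varphi\rangle$ to this set is
$$\sup_\mu\Big\{\int\boldsymbol b\,g_\mu\,\mathrm d\theta-24\|g_\mu\|_{L_r(\rho_N)}\Big\}.$$
If $\|\boldsymbol b\|_{p,\rho}\le1$, Hölder's inequality and (5) bound this by $\eta$. ∎

### A.2 Covering the Convex Hull

In §§A.2–A.3, assume $\mathbb E_\rho\Lambda^k\le\Omega^k$ with $k>0$ and $\Omega\ge1$. Define
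$$W:=N\Omega^kd^{-k/2},\qquad n_*:=W^{d/(d+k)}.$$
Extend the sample to $2N$ independent points and write $\Lambda_i:=\Lambda(\theta_i)$. For an integer $n\ge1$, let $\lambda:=\Omega(N/n)^{1/k}$. Call the $2N$ points *$n$-regular* if
$$\sum_{i\le2N}\min\{1,(\Lambda_i/\lambda)^k\}\le5n.$$
The summands lie in $[0,1]$ and their total mean is at most $2n$. By the exponential Markov inequality, regularity fails with probability at most $e^{2(e-1)n-5n}\le e^{-n}$.

For $n$-regular points, the set $I:=\{i:\Lambda_i\le\lambda\}$ omits at most $5n$ indices, and
$$\sum_{i\in I}\Lambda_i^k\le5N\Omega^k.\tag{6}$$
Let $\Phi(s):=(\varphi(s;\theta_i))_{i\in I}$ and $\mathcal K:=\operatorname{aco}\Phi(\mathcal S)$. The set $\mathcal K$ contains $(g(\theta_i))_{i\in I}$ for every $g\in\mathcal G$.

**Lemma 2** *Let $q\ge\max\{2,k\}$ and $n\ge16^d$, and suppose the points are $n$-regular. There is a set $\mathcal V\subset\mathbb R^I$ with $\ln|\mathcal V|\le Cn$ such that every point of $\mathcal K$ equals $v+z+z'$, where $v\in\mathcal V$,*
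$$\|z\|_q\le C_{k,q}\sqrt{d/n}\,\big(Wn^{-k/d}\big)^{1/q},\qquad\|z'\|_\infty\le n^{-2}.$$

*Proof. Step 1: nets of the state space.* For $x\in\mathbb R^d$, let
$$\Delta(x):=\Big(\sum_{i\in I}\min\{2,|w(\theta_i)\cdot x|\}^q\Big)^{1/q}.$$
This function is even and subadditive, and $\|\Phi(s)-\Phi(s')\|_q\le\Delta(s-s')$.

Fix an integer $l\ge0$ and let $X$ be uniform on the centered ball of radius $2^{-l}D$. A coordinate of a uniform point in the unit ball has $L_q$ norm at most $\sqrt{q/d}$, and therefore $L_k$ norm at most $\sqrt{q/d}$. Since $\min\{2,y\}^q\le2^qy^k$, inequality (6) gives
$$\mathbb E\Delta(X)^q\le5\cdot2^qq^{k/2}W2^{-lk}.$$
Let $a_l:=4(10q^{k/2}W2^{-lk})^{1/q}$. By Markov's inequality, the subset $Q$ of the ball on which $\Delta\le a_l/2$ has at least half of its volume.

Consider points $t\in\mathcal S$ whose pairwise $\Delta$-distances exceed $a_l$. The translates $t+Q$ are disjoint and lie in the ball of radius $(1+2^{-l})D$. So there are at most $2(1+2^l)^d\le m_l:=2^{(l+2)d}$ such points. A maximal set $T_l$ of this kind is an $a_l$-net of $\mathcal S$ for $\Delta$.

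For $l\ge1$, link each $t\in T_l$ to a nearest $t'\in T_{l-1}$, and let $A_l$ collect the differences $\Phi(t)-\Phi(t')$. The set $A_l$ has at most $m_l$ elements, each of $\ell_q$ norm at most $a_{l-1}$. For every $J$,
$$\mathcal K\subset\operatorname{aco}\Phi(T_0)+\sum_{l=1}^J\operatorname{aco}A_l+\{z:\|z\|_q\le a_J\}.\tag{7}$$

*Step 2: approximating each summand.* Let $l_*$ be the largest $l$ with $m_l\le n$. Then $l_*\ge2$ and $2^{-l_*}\le8n^{-1/d}$, so
$$a:=a_{l_*-1}\le C_{k,q}(Wn^{-k/d})^{1/q}.$$
Choose $J>l_*$ with $a_J\le a/\sqrt n$.

- For $l=l_*-h$ with $0\le h<l_*$, we have $m_l\le2^{-h}n$ and $a_{l-1}\le2^ha$. Apply (F2) with $j=16^hn$. The error is at most $2^{1-h}a\sqrt{q/n}$. The log-cardinality is at most $2^{1-h}n\ln(e(1+32^h))$.
- For $l=l_*+h$ with $h\ge1$, we have $m_l\le2^{hd}n$ and $a_{l-1}=2^{-hk/q}a$. Apply (F2) with $j=\lfloor n/(dh^3)\rfloor$, or use the zero vector if $j=0$. In both cases the error is at most $2^{1-hk/q}a\sqrt{2qdh^3/n}$. The log-cardinality is at most $\frac n{dh^3}\ln(e(1+2dh^32^{hd}))\le Cn/h^2$.
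- For $\operatorname{aco}\Phi(T_0)$, round each of the at most $m_0=4^d\le\sqrt n$ coefficients toward zero to a multiple of $1/(m_0n^2)$. The $\ell_\infty$ error is at most $n^{-2}$. The log-cardinality is at most $m_0\ln(2m_0n^2+1)\le Cn$.

Let $\mathcal V$ be the Minkowski sum of these finite sets. The log-cardinalities sum to at most $Cn$. The $\ell_q$ errors, including the last term of (7), sum to at most $C_{k,q}a\sqrt{d/n}$. ∎

At most $n$ coordinates of $z$ exceed $n^{-1/q}\|z\|_q$ in absolute value. Using the constant of Lemma 2, define
$$\psi_q(n):=C_{k,q}\sqrt{d/n}\,(n_*/n)^{\frac{d+k}{dq}}+n^{-2}.\tag{8}$$
Under the hypotheses of Lemma 2, every $g\in\mathcal G$ then has a $v\in\mathcal V$ such that
$$i\in I\ \text{ and }\ |g(\theta_i)-v_i|\le\psi_q(n)\quad\text{for all but at most }6n\text{ indices }i\le2N.\tag{9}$$

### A.3 Comparing True and Empirical Level Sets

**Lemma 3** *Let $n\ge1$ be an integer, let $\kappa,R\ge0$, and let $\mathcal F$ be a countable family of pairs $(f,h)$ of measurable maps $\Theta\to[0,1]$. Suppose that for any $n$-regular points there are at most $e^{\kappa n}$ nonempty sets $X\subset[0,1]^{2N}$, each with $\operatorname{Rad}(X)\le R$, with the following property. For every pair, some $x$ in one of these sets satisfies $f(\theta_i)\le x_i\le h(\theta_i)$ for all but at most $6n$ indices. Then, with probability at least $1-4e^{-n}$,*
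$$\rho(f)\le8\rho_N(h)+T/N\quad\forall(f,h)\in\mathcal F,\qquad T:=40R+(80\kappa+300)n.$$

*Proof.* Let $E$ be the event that some pair satisfies
$$\sum_{i>N}f(\theta_i)>4\sum_{i\le N}h(\theta_i)+T/2.$$
Suppose the first $N$ points violate the conclusion for some pair. Then $N\rho(f)>8$. By Chebyshev's inequality, $\sum_{i>N}f(\theta_i)\ge N\rho(f)/2$ with conditional probability at least $1/2$. The failure probability is thus at most $2\mathbb P(E)$.

Swap $\theta_i$ and $\theta_{N+i}$ whenever $\sigma_i=-1$. This preserves the law of the sample. Fix $n$-regular points and their sets $X$ before swapping, and define
$$Y_x(\sigma):=\sum_{i\le N}\sigma_i(x_{N+i}-x_i),\qquad t^2:=4(\kappa+3)n.$$
After the swaps, the second half of $x$ sums to $(\|x\|_1+Y_x)/2$ and the first half to $(\|x\|_1-Y_x)/2$. So if the swapped sample is in $E$, some $x$ in one of the sets satisfies
$$\tfrac52Y_x-\tfrac32\|x\|_1>T/2-30n=20R+10t^2.\tag{10}$$

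Fix one set $X$ and a point $x^0\in X$. The variable $\sup_{x\in X}(Y_x-Y_{x^0})$ is nonnegative and has mean at most $2R$. Also $\mathbb P(Y_{x^0}\le0)\ge1/2$. Hence $A:=\{\sigma:\sup_{x\in X}Y_x\le8R\}$ has probability at least $1/4$.

Apply (F3) with $a_i=x_i+x_{N+i}$, for which $|a|^2\le2\|x\|_1$. Outside an event of probability $4e^{-t^2/4}$, all $x\in X$ satisfy
$$Y_x\le8R+2t\sqrt{2\|x\|_1}\le8R+\tfrac12\|x\|_1+4t^2,$$
which rules out (10). Summing over the sets and adding the probability of irregular points gives $\mathbb P(E)\le4e^{-3n}+e^{-n}\le2e^{-n}$. ∎

**Lemma 4** *There is an absolute constant $c_1\ge1$ with the following property. For $q\ge\max\{2,k\}$ and an integer $n\ge16^d$, with probability at least $1-4e^{-n}$,*
$$\rho\big(|g|>u+3\psi_q(n)\big)\le8\rho_N(|g|>u)+c_1n/N,\qquad\forall g\in\mathcal G,\ u\ge0.\tag{11}$$

*Proof.* Write $\psi=\psi_q(n)$. Consider the pairs $f=\mathbf 1\{|g|>u+2\psi\}$ and $h=\mathbf 1\{|g|>u\}$, with $g\in\mathcal G$ and $u$ on the grid $\{0,n^{-2},2n^{-2},\dots,1\}$. For each grid value $u$ and each $v\in\mathcal V$, take the singleton set with $x_i=\mathbf 1\{i\in I,\ |v_i|>u+\psi\}$.

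There are at most $(n^2+1)|\mathcal V|\le e^{Cn}$ such sets. By (9), Lemma 3 applies with $R=0$. For general $u\le1$, round $u$ up to the grid and use $\psi\ge n^{-2}$. For $u>1$, the left side of (11) is zero. ∎

### A.4 FALP Sampling Bound

*Proof of Theorem 1.* Take $k=2$ and define $\Gamma:=\sqrt{dn_*}$. Direct calculation gives
$$\Gamma=\Omega\sqrt N\,n_*^{-1/d}=d^{\frac1{d+2}}(\Omega^2N)^{\frac d{2d+4}}\le2(\Omega^2N)^{\frac d{2d+4}}.\tag{12}$$
By Lemma 1, it suffices to show that, with probability at least $1-\delta$,
$$\rho(|g|)\le24\rho_N(|g|)+C(\Gamma+\ln(2/\delta))/N,\qquad\forall g\in\mathcal G.\tag{13}$$

For regular points, $t\in\mathcal S$, and $\varrho>0$, let
$$\mathcal H(t,\varrho):=\operatorname{aco}\{\Phi(s)-\Phi(t):s\in\mathcal S,\ |s-t|\le\varrho D\}.$$
The generating set contains zero, so taking its absolutely convex hull at most doubles $\operatorname{Rad}$. By (F1), Assumption 1, and (6),
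$$\operatorname{Rad}(\mathcal H(t,\varrho))\le2\varrho D\,\mathbb E\Big|\sum_{i\in I}\sigma_iw(\theta_i)\Big|\le5\varrho\,\Omega\sqrt N.\tag{14}$$
When applying Lemma 3, we extend vectors in $\mathbb R^I$ by zeros outside $I$.

*Case 1: $n_*\le256^d$.* For any $t\in\mathcal S$, we have $\mathcal K\subset[-1,1]\Phi(t)+\mathcal H(t,2)$. By (12) and (14), $\operatorname{Rad}(\mathcal K)\le12\Omega\sqrt N\le C\Gamma$. By (F1), the single set $\{(|y_i|)_i:y\in\mathcal K\}$ obeys the same bound. Lemma 3 with the pairs $(|g|,|g|)$ and $n=\lceil\ln(4/\delta)\rceil$ gives (13).

*Case 2: $n_*>256^d$.* We treat large and small values of $|g|$ separately.

*Large values.* Take $q=12$, so that $(d+2)/(dq)\le1/4$. By (8), there is an absolute constant $c_2$ such that
$$\psi_{12}(n)\le c_2\sqrt{d/n_*}\,(n_*/x)^{3/4}\quad\text{whenever }0<x\le\min\{n,n_*\}.$$
Let $u_0:=6c_2\sqrt{d/n_*}$. Then $u_0\le6c_2$ and $u_0n_*=6c_2\Gamma$. Let $n_0:=16^d+\lceil\ln(16/\delta)\rceil$. By a union bound, (11) holds for all $n\ge n_0$ with probability at least $1-\delta/2$.

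On this event, take $y\ge u_0$ and set $x=n_*(u_0/y)^{4/3}$ and $n=n_0+\lceil x\rceil$. Then $3\psi_{12}(n)\le y/2$, so
$$\rho(|g|>y)\le8\rho_N(|g|>y/2)+c_1\big(n_0+1+n_*(u_0/y)^{4/3}\big)/N.$$
Integrate over $u_0\le y\le1$ and use $16^d\le\sqrt{n_*}\le\Gamma$. This gives
$$\rho\big((|g|-u_0)_+\big)\le16\rho_N(|g|)+C(\Gamma+\ln(2/\delta))/N.\tag{15}$$
If $u_0>1$, inequality (15) is trivial.

*Small values.* Let $n:=\lceil n_*\rceil+\lceil\ln(8/\delta)\rceil$ and $\varrho:=3n^{-1/d}\le1$, and fix $n$-regular points. By the usual volume bound, $n$ Euclidean balls of radius $\varrho D$ with centers $t_1,\dots,t_n\in\mathcal S$ cover $\mathcal S$. Let $U$ be the span of $\Phi(t_1),\dots,\Phi(t_n)$.

Given an element of $\mathcal K$, move each of its states to a center within distance $\varrho D$. Round the total absolute coefficient assigned to each center up to a multiple of $1/n$. This shows that the element lies in
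$$y+\sum_{j=1}^n\frac{m_j}n\mathcal H(t_j,\varrho),$$
where $y\in\mathcal K\cap U$ and the $m_j$ are nonnegative integers with $\sum_jm_j\le2n$. There are at most $\binom{3n}n\le8^n$ choices of $(m_j)$.

Apply Lemma 2 with $q=2$. Since $|z'|\le\sqrt{2N}\,n^{-2}$, $\Omega\ge1$, and $dW=\Omega^2N$, the point $y$ is within Euclidean distance $a:=C\Omega\sqrt N\,n^{-1/2-1/d}$ of some $v\in\mathcal V$. When nonempty, $\{y\in U:|y-v|\le a\}$ is a ball of radius at most $a$ in a space of dimension at most $n$. Its $\operatorname{Rad}$ is therefore at most $a\sqrt n$.

It follows from (14) and (12) that $\mathcal K$ is covered by $e^{Cn}$ sets, each with
$$\operatorname{Rad}\le a\sqrt n+10\varrho\,\Omega\sqrt N\le C\Omega\sqrt N\,n^{-1/d}\le C\Gamma.$$
Apply the map $y_i\mapsto\min\{|y_i|/u_0,1\}$ to every coordinate. By (F1), Lemma 3 applies with $f=h=\min\{|g|/u_0,1\}$ and $R=C\Gamma/u_0$. With probability at least $1-\delta/2$,
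$$\rho(\min\{|g|,u_0\})\le8\rho_N(|g|)+C(\Gamma+u_0n)/N,\qquad\forall g\in\mathcal G.$$
Finally, $u_0n\le C(\Gamma+\ln(2/\delta))$. Adding (15) proves (13). ∎

*Proof of Corollary 1.* We may assume $K\ge1$. With $K'=4K^2$, condition (4) makes each of the two terms of $\eta B$ at most $\varepsilon/2$. Apply Proposition 1 to the feasible function $V^{\rm FE}$ and use (2). ∎

### A.5 Other Moments and Size-biased Sampling

Let $n_0:=16^d+\lceil\ln(8/\delta)\rceil$. For each $n\ge n_0$, fix an exponent $q(n)\ge\max\{2,k\}$ and write $\psi(n):=\psi_{q(n)}(n)$. With probability at least $1-\delta$, inequality (11) holds for all these $n$.

Let $g^\downarrow(t):=\inf\{u\ge0:\rho(|g|>u)\le t\}$ be the decreasing rearrangement of $|g|$, and define $g_N^\downarrow$ likewise for $\rho_N$. Take $t\in(0,1)$ and $n=\lfloor Nt/(2c_1)\rfloor$. If $n\ge n_0$, the right side of (11) at $u=g_N^\downarrow(t/16)$ is at most $t$. Hence
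$$g^\downarrow(t)\le g_N^\downarrow(t/16)+3\psi(n).$$
For the remaining $t$, use $g^\downarrow(t)\le1$. Minkowski's inequality in $L_r(0,1)$ now gives (5) with
$$\eta=\Big(\frac{2c_1}N\Big)^{1/r}\Big(n_0+\sum_{n=n_0}^N(3\psi(n))^r\Big)^{1/r}.\tag{16}$$

*Proof of Theorem 2.* Here $1\le r<2$, and implied constants may depend on $(d,k,p,\Omega)$. The term $n_0$ and the terms $n^{-2}$ in (8) contribute $O((\ln(2/\delta)/N)^{1/r})$ to (16). The rest of $\psi_q(n)$ is
$$O\big(n_*^{-1/2}(n_*/n)^{e_q}\big),\qquad e_q:=\frac12+\frac{d+k}{dq}.$$
Let $q_0:=\max\{2,k\}$ and $\zeta:=1/d+1/k+1/p-1/2$. If $k>2$, then $e_{q_0}-1/r=\zeta$. If $k\le2$, both $e_{q_0}-1/r$ and $\zeta$ are positive.

Suppose $\zeta>0$. Since $r<2$, there is $q_1\ge q_0$ with $re_{q_1}<1$. Use $q_1$ for $n\le n_*$ and $q_0$ for $n>n_*$. Both parts of the sum in (16) are $O(n_*^{1-r/2})$. Their contribution to $\eta$ is
$$O\big(N^{-1/r}n_*^{1/r-1/2}\big)=O\big(N^{-1/2-(1/2-1/p)k/(d+k)}\big)=O(N^{-\alpha}).$$

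Suppose $\zeta\le0$. Then $k>2$ and $\alpha=1/2+1/d$. Use $q=k$ for every $n$. The summands are $O(N^{r/k}n^{-re_k})$, where $e_k=1/2+1/d+1/k$ and $re_k\le1$. Their sum is $O(N^{1-r\alpha})$ if $\zeta<0$ and $O(N^{1-r\alpha}\ln2N)$ if $\zeta=0$.

In both cases, Lemma 1 completes the proof. ∎

*Proof of Theorem 4.* The bases $\tilde\varphi:=\varphi/(1+\Lambda)$ satisfy Assumption 1 with $\tilde w=w/(1+\Lambda)$, so $\tilde\Lambda\le1$. Rescaling the bases does not change the VFAs available to FALP. With $\tilde{\boldsymbol b}:=(1+\Lambda)\boldsymbol b$,
$$\langle\tilde{\boldsymbol b},\tilde\varphi\rangle=\langle\boldsymbol b,\varphi\rangle,\qquad\|\tilde{\boldsymbol b}\|_{\infty,\tilde\rho}=Z\|\boldsymbol b\|_{\infty,\rho}.$$
It is thus enough to prove $(\infty,\eta)$-accuracy for $(\tilde\varphi,\tilde\rho)$ with $\eta=C(N^{-1/2-1/d}+\ln(2/\delta)/N)$.

If $N<16^{6d}$, this follows from Theorem 1 with $\Omega=1$, because $N^{-1/2}\le16^6N^{-1/2-1/d}$.

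Otherwise, $16^d\le N^{1/6}\le N^{1/2-1/d}$. Use (16) with $r=1$, $\Omega=1$, and $k=q=12$. Then $W=Nd^{-6}$, the factors of $d$ in (8) cancel, and
$$\psi(n)\le CN^{1/12}n^{-7/12-1/d}.$$
Since $7/12+1/d\le11/12$, we get $\sum_{n\le N}\psi(n)\le CN^{1/2-1/d}$. Lemma 1 gives the claim. ∎

### A.6 Lower Bounds

Let $\mathcal S=[-\pi,\pi]^d$, and let $\operatorname{dist}$ denote distance in the uniform norm.

**The MDP.** Given a continuous $f$, let $\mathcal A_s=\mathcal S$, let action $a$ move the system to state $a$, and let $c(s,a)=f(s)-\gamma f(a)$. Discounted costs telescope, so $V^*=f$.

Let $U$ be a linear space containing the constants, let $V\in U$ be feasible, and set $F=f-V$. Constraint (1) reads $F(s)\ge\gamma F(a)$ for all $s$ and $a$. Therefore
$$(1-\gamma)\min F\ge\gamma(\max F-\min F)\ge2\gamma\operatorname{dist}(f,U).$$
Taking $U$ to be the span of the constants and the bases, we obtain
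$$\mathrm{err}_N\ge2\gamma\operatorname{dist}(f,U)/(1-\gamma)\quad\text{for every }\nu.\tag{17}$$

**The Targets.** Let $\xi(s):=\prod_{i=1}^d\frac{\sin(s_i/2)}{s_i/2}$, so that $(2/\pi)^d\le\xi\le1$ on $\mathcal S$. If $Q_j$ is the unit cube centered at $j\in\mathbb Z^d$, then $\int_{Q_j}\cos(\omega\cdot s)\,\mathrm d\omega=\xi(s)\cos(j\cdot s)$. For an integer $R\ge1$ and signs $\sigma_j$, define
$$f_\sigma(s):=\xi(s)\sum_{j\in\{1,\dots,R\}^d}\sigma_j\cos(j\cdot s).$$

**Lemma 5** *Let $U$ be a random subspace of $C(\mathcal S)$ with $\mathbb E\dim U\le R^d/8$. There is a deterministic $\sigma$ such that $\operatorname{dist}(f_\sigma,U)\ge\frac12(2/\pi)^dR^{d/2}$ with probability at least $3/4$.*

*Proof.* Work in $L_2$ of the uniform distribution on $\mathcal S$, and let $P$ be the orthogonal projection onto $U/\xi$. The functions $\cos(j\cdot s)$ are orthogonal with squared norm $1/2$. So the average of $\|P(f_\sigma/\xi)\|_2^2$ over $\sigma$ is at most $\frac12\dim U$.

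Hence some $\sigma$ satisfies $\mathbb E\|P(f_\sigma/\xi)\|_2^2\le R^d/16$. By Markov's inequality, this squared norm is at most $R^d/4$ with probability at least $3/4$. Since $\|f_\sigma/\xi\|_2^2=R^d/2$, the $L_2$ distance from $f_\sigma/\xi$ to $U/\xi$ is then at least $R^{d/2}/2$. Now use $\xi\ge(2/\pi)^d$. ∎

**The Bases.** Let $\tau(t):=\frac2\pi\arcsin(\sin t)$ be the triangle wave. It is bounded by 1, is $\frac2\pi$-Lipschitz, vanishes at 0, and is linear on $[-\pi/2,\pi/2]$. Its first harmonic is $\frac8{\pi^2}\sin t$. Thus, for every integer $M\ge1$ and all real $x,y$,
$$\frac1{2\pi}\int_{-\pi}^\pi\tau(M(\omega_0+x))\sin(M\omega_0-y)\,\mathrm d\omega_0=\frac4{\pi^2}\cos(Mx+y).\tag{18}$$
We use $\bar\varphi(t)=\tau(Mt)/M$ on $\Theta=[-\pi,\pi]\times\mathbb R^d$, so that $\Lambda=2\sqrt d\,|\omega|$. Let $\rho_{\rm G}$ be the density under which $\omega_0$ is uniform and $\omega$ is an independent standard normal vector. Every $\rho$ below is a mixture of $\rho_{\rm G}$, with positive weight, and uniform densities on boxes. It is therefore positive and bounded and has all moments.

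These pairs are universal. To see this, take $\boldsymbol b$ proportional to $\sin(M\omega_0-y)$ times the indicator that $\omega$ lies in a small cube. This function has a finite $(\infty,\rho)$-norm. By (18), as the cube shrinks, $\langle\boldsymbol b,\varphi\rangle$ can approach any function $\cos(v\cdot s+y)$ uniformly. Such functions span a dense subspace by the Stone–Weierstrass theorem. Hence all our pairs are standard.

*Proof of Theorem 3.* By (17), it suffices in each case to bound $\operatorname{dist}(\langle\boldsymbol b,\varphi\rangle,U)$ below by a constant times $\eta$. Constants here depend only on $(d,k)$.

For (i) and (ii), take $M=1$. Let $\rho_0$ be uniform on $[-\frac\pi4,\frac\pi4]\times[-\frac1{4d},\frac1{4d}]^d$ and let $\rho_1$ be uniform on $[-\pi,\pi]\times[\frac12,R+\frac12]^d$. For $0<m\le1/4$, set
$$\rho=(1-2m)\rho_0+m\rho_1+m\rho_{\rm G}.$$
Then $\mathbb E_\rho\Lambda^k\le1+c_3mR^k$ for a constant $c_3$. A basis drawn from $\rho_0$ is affine on $\mathcal S$, because $|\omega_0+\omega\cdot s|\le\pi/2$. Hence $\mathbb E\dim U\le d+1+2mN$.

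Define $\boldsymbol b(\theta)=m^{1-1/p}\sigma_j\sin(\omega_0)\rho_1(\theta)$ when $\omega\in Q_j$ with $j\in\{1,\dots,R\}^d$, and $\boldsymbol b=0$ elsewhere. We have $|\boldsymbol b/\rho|\le m^{-1/p}$ and $\int|\boldsymbol b|\le m^{1-1/p}$, so $\|\boldsymbol b\|_{p,\rho}\le1$. By (18),
$$\langle\boldsymbol b,\varphi\rangle=\tfrac4{\pi^2}\,m^{1-1/p}R^{-d}f_\sigma.\tag{19}$$

*(i)* Choose $c_4\in(0,1]$ with $c_3c_4^{d+k}\le16$, and set
$$R=\big\lfloor c_4(\Omega^kN)^{1/(d+k)}\big\rfloor,\qquad m=R^d/(32N).$$
Since $N\ge\Omega^d$, we have $\Omega\le(\Omega^kN)^{1/(d+k)}\le N^{1/d}$. Thus $m\le1/32$. For $\Omega_0$ large enough, $R^d\ge16(d+1)$ and $\mathbb E_\rho\Lambda^k\le1+\Omega^k/2\le\Omega^k$.

It follows that $\mathbb E\dim U\le R^d/8$. By Lemma 5 and (19), for a suitable $\sigma$ and with probability at least $3/4$, the distance is at least a constant times $m^{1-1/p}R^{-d/2}$. This quantity is of order $N^{-1/2}(R^d/N)^{1/2-1/p}$, and $R^d/N$ is of order $(\Omega^d/N)^{k/(d+k)}$.

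*(ii)* Take $R=1$ and $m=\ln(1/\delta)/(4N)\le1/4$. The moment condition holds for $\Omega_0$ large enough. With probability $(1-2m)^N>e^{-4mN}=\delta$, all bases come from $\rho_0$, so $U$ contains only affine functions. The function $\xi(s)\cos(s_1+\dots+s_d)$ is even and nonconstant, so it has a positive distance from the affine functions. Equation (19) gives the claim.

*(iii)* Let $R$ be the least integer with $R^d\ge8(N+1)$, and take $M=R$. Let $\rho_2$ be uniform on $[-\pi,\pi]\times[0,2]^d$ and let $\rho=(\rho_2+\rho_{\rm G})/2$. The moment condition again holds for $\Omega_0$ large enough.

Define $\boldsymbol b(\theta)=\frac12\sigma_j\sin(R\omega_0)\rho_2(\theta)$ when $R\omega\in Q_j$ with $j\in\{1,\dots,R\}^d$, and $\boldsymbol b=0$ elsewhere. Then $\|\boldsymbol b\|_{p,\rho}\le\|\boldsymbol b\|_{\infty,\rho}\le1$. By (18),
$$\langle\boldsymbol b,\varphi\rangle=\tfrac4{\pi^2}\,2^{-d-1}R^{-1-d}f_\sigma.$$
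Any admissible rule produces a space $U$ of dimension at most $N+1\le R^d/8$ whose law does not depend on $\sigma$. By Lemma 5, for a suitable $\sigma$ and with probability at least $3/4$, the distance is at least a constant times $R^{-1-d/2}$. This is of order $N^{-1/2-1/d}$. ∎
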